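# Kurtosis and the Existence of Higher Moments for GARCH Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what the kurtosis of a GARCH($p,q$) process reveals about its moment of order $2m$. For an arbitrary innovation law, we find the exact kurtosis level below which this moment exists at all orders $(p,q)$. No level excludes the moment at all orders. For normal, Student and other normal scale mixture innovations, the largest kurtosis compatible with a finite $2m$-th moment and at most $r$ lags lies between $\mu_4(r+1)^{c/m}$ and $\mu_4(r+1)^{C/m}$. Here $\mu_4$ is the innovation kurtosis, and the constants depend on neither $m$ nor $r$. Thus any kurtosis above $\mu_4$ can coexist with a finite $2m$-th moment, and a number of lags exponential in $m$ is necessary and sufficient for this.

## 1 Introduction

Kurtosis and the number of finite moments are the two usual measures of the tail thickness of financial returns. In a GARCH($p,q$) model the first is explicit (He and Teräsvirta, 1999; Giraitis and Surgailis, 2002; Bai et al., 2003), whereas the second is not. The criterion of Ling and McAleer (2002) for the $2m$-th moment involves the spectral radius of a matrix of dimension $(p+q)^m$. Heinemann (2019) builds a bootstrap test on this matrix. Francq and Zakoïan (2022, 2024) also develop moment tests, including tests for non-integer orders.

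Heinemann (2019) applies his test to a model with an additional lag, treating each value of $m$ as a separate problem. This raises the question of how far these problems are separate. Once the kurtosis is known, what remains undecided about the sixth or the eighth moment, and how does that depend on the number of lags? For the Gaussian GARCH(1,1) little remains. The sixth moment is finite if the kurtosis is below about $4.86$, and infinite if the kurtosis is at least $6$. The latter value belongs to the Student law arising in the diffusion limit of Nelson (1990a); see De Clerk and Savel'ev (2021) on the kurtosis along the sixth-moment boundary of this model. We show that the first threshold is valid at every order. The second fails already with two lags, and we bound its growth from both sides, uniformly in the moment and the order.

The closest sufficient conditions are those for bilinear and ARCH($\infty$) equations in Doukhan et al. (2016, Theorem 4) and Giraitis et al. (2018). They use Rosenthal's inequality or diagram bounds, whereas our constant is optimal. Our proof adapts the step-by-step argument familiar from hypercontractivity (Bonami, 1970) and from the martingale inequality of Rio (2009). An analogous bound for interacting diffusions appears in Greven and den Hollander (2007, Theorem 1.6).

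We know of no earlier result on how the second threshold depends on the order. Our extremal examples are hierarchical versions of the parabolic Anderson model (Carmona and Molchanov, 1994). They are inspired by the two-dimensional directed polymer, whose fixed moments all stay bounded throughout the subcritical regime (Lygkonis and Zygouras, 2023; Cosco and Zeitouni, 2023). A scale exponential in $m$ also occurs for the critical stochastic heat flow and for planar bosons with point interaction (Ganguly and Nam, 2025; Li and Wang, 2026; Frank and Seiringer, 2026). Those works concern planar diffusive motion, while our upper bound must cover every lag structure. None of their results is used below.

Section 2 introduces the model. Section 3 treats the kurtosis values that guarantee a moment, and Section 4 those that exclude it. Numerical values are given in Section 5, and Section 6 closes with the questions left open. All proofs are in the Appendix.

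## 2 Model

Let $\{\eta_t\}$ be i.i.d. with $\mu_k=\mathbb E[\eta_t^k]$, and consider
$$
\epsilon_t=\sigma_t\eta_t,\qquad \sigma_t^2=\omega+\sum_{i=1}^r\big(\alpha_i\epsilon_{t-i}^2+\beta_i\sigma_{t-i}^2\big), \tag{2.1}
$$
where $\omega>0$ and $\alpha_i,\beta_i\ge0$. We call this a model of order $r$. Zero coefficients are allowed, so it covers every GARCH($p,q$) with $\max(p,q)\le r$. Write $\alpha(z)=\sum_i\alpha_iz^i$, $\beta(z)=\sum_i\beta_iz^i$ and $\phi=\alpha+\beta$.

**Assumption 1.** (Innovations) $\mu_2=1$ and $1<\mu_4<\infty$.

**Assumption 2.** (Finite variance) $\alpha(1)>0$ and $\phi(1)<1$, and $\{\epsilon_t\}$ is the strictly stationary solution of (2.1).

Both assumptions are maintained throughout. Set $\xi_t=\eta_t^2-1$ and $v=\mu_4-1$, and define
$$
\sum_{j\ge0}u_jz^j=\frac1{1-\phi(z)},\qquad \sum_{j\ge1}g_jz^j=\frac{\alpha(z)}{1-\phi(z)},\qquad \chi=\sum_{j\ge1}g_j^2 .
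$$
The normalized squared volatility $Z_t=\sigma_t^2/\mathbb E[\sigma_t^2]$ has the bilinear representation
$$
Z_t=1+\sum_{j\ge1}g_j\xi_{t-j}Z_{t-j}, \tag{2.2}
$$
obtained by inverting $1-\phi$ in (2.1). The fourth moment of $\epsilon_t$ is finite if and only if $v\chi<1$ (Giraitis and Surgailis, 2002), and then the kurtosis is
$$
K=\frac{\mathbb E[\epsilon_t^4]}{\mathbb E[\epsilon_t^2]^2}=\frac{\mu_4}{1-v\chi}. \tag{2.3}
$$
Otherwise we put $K=\infty$. Let $\|\cdot\|_m$ denote the $L^m$ norm. For real $m>2$ with $\mathbb E|\eta_t|^{2m}<\infty$, define
$$
\psi_m(a)=\frac{\|1+a\xi_t\|_m^2-1}{a^2},\qquad 0<a\le1 .
$$
This function is continuous, and a Taylor expansion gives $\psi_m(a)\to(m-1)v$ as $a\to0$.

**Example 1.** Take $r=1$ and $a=\alpha_1/\phi_1$. Then $\phi_1^{-2}=1+a^2/\chi$, and every pair $(a,\chi)\in(0,1]\times(0,\infty)$ occurs. The moment $\mathbb E|\epsilon_t|^{2m}$ is finite if and only if $\phi_1\|1+a\xi_t\|_m<1$ (Nelson, 1990b), that is, if and only if
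$$
\psi_m(a)\,\chi<1. \tag{2.4}
$$

## 3 Kurtosis Values That Guarantee a Moment

Define
$$
\Psi_m=\sup_{0<a\le1}\psi_m(a),\qquad \underline K_m=\frac{\mu_4}{1-v/\Psi_m}.
$$
Since $(m-1)v\le\Psi_m<\infty$, we have $\mu_4<\underline K_m<\infty$. The first result shows that, at a given kurtosis, the least favorable models are of first order.

**Theorem 1.** *(Sharp sufficient condition) Let $m>2$ be real and $\mathbb E|\eta_t|^{2m}<\infty$.*

*(i) If a model of any order has $K<\underline K_m$, equivalently $\Psi_m\chi<1$, then $\mathbb E|\epsilon_t|^{2m}<\infty$ and*
$$
\|Z_t\|_m^2\le\frac1{1-\Psi_m\chi}.
$$

*(ii) Every value $K>\underline K_m$ is the kurtosis of a GARCH(1,1) process with $\mathbb E|\epsilon_t|^{2m}=\infty$.*

*Remark 1.* Applying the inequality of Rio (2009) to (2.2) gives part (i) with $(m-1)\|\xi_t\|_m^2$ in place of $\Psi_m$. For normal innovations and $m=4$, these constants are about $23.2$ and $9.72$. The improvement uses the positivity of the volatility.

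*Remark 2.* Suppose the innovation law is specified. Any upper confidence bound for $\chi$ then yields a conservative test of the null hypothesis $\mathbb E|\epsilon_t|^{2m}=\infty$: reject if the bound is below $1/\Psi_m$. A single bound serves all $m$ simultaneously.

## 4 Kurtosis Values That Exclude a Moment

From now on $m\ge3$ is an integer and $\mu_{2m}<\infty$. For a given innovation law, let
$$
\overline K_m(r)=\sup\big\{K:\ \text{the model has order } r \text{ and } \mathbb E[\epsilon_t^{2m}]<\infty\big\}.
$$

**Example 1.** (*continued*) For normal innovations, $\mathbb E[(1+a\xi_t)^3]=1+6a^2+8a^3$. Moreover,
$$
(1+6a^2+8a^3)^2-(1+4a^2)^3=4a^3(4-3a+24a^2)>0 .
$$
Hence $\psi_3(a)>4=\psi_3(0+)$. By (2.3) and (2.4), $\overline K_3(1)=6$, and the supremum is not attained.

To exceed this value we use seasonal models in which the seasons interact weakly. Fix $\gamma,\kappa>0$ and rates $\tau_j=\tau_{r-j}\ge0$ for $1\le j<r$. For small $\delta>0$, set
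$$
\alpha_r=\sqrt{\gamma\delta/v},\qquad \beta_r=1-\alpha_r-\delta\Big(\kappa+\sum_j\tau_j\Big),\qquad \alpha_j=0,\quad\beta_j=\delta\tau_j\quad(j<r). \tag{4.1}
$$
On functions on $\mathbb Z_r=\mathbb Z/r\mathbb Z$, define the symmetric operator
$$
(Hx)(i)=\kappa x(i)+\sum_j\tau_j\big(x(i)-x(i-j)\big).
$$
Its eigenvalues are $\lambda(l)=\kappa+\sum_j\tau_j(1-\cos(2\pi jl/r))$, $l\in\mathbb Z_r$. On functions on $\mathbb Z_r^m$, put
$$
\mathcal H=\sum_{i=1}^mH_i-\gamma\sum_{i<j}V_{ij}.
$$
Here $H_i$ applies $H$ to the $i$-th coordinate, and $V_{ij}$ multiplies by the indicator that coordinates $i$ and $j$ are equal.

**Proposition 1.** *In model (4.1),*
$$
\lim_{\delta\to0}v\chi=\frac{\gamma}{2r}\sum_{l\in\mathbb Z_r}\frac1{\lambda(l)} .
$$
*If $\mathcal H$ is positive definite, then $\mathbb E[\epsilon_t^{2m}]<\infty$ for all sufficiently small $\delta$.*

With $r=2^J$ seasons, the rates can be chosen to create $J+1$ time scales. Each scale multiplies the kurtosis by at least $1+c/m$, while the $2m$-th moment remains finite.

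**Theorem 2.** *(Lower bound) With $c=1/5000$, for all $m\ge3$ and $r\ge1$,*
$$
\overline K_m(r)\ge\mu_4\,(r+1)^{c/m}.
$$

The converse requires a condition on the innovations. It covers the normal, Student and Laplace laws.

**Assumption 3.** (Normal scale mixture) $\eta_t$ is distributed as $\sqrt\zeta\,N$, where $N$ is standard normal and $\zeta>0$ is independent of $N$.

**Theorem 3.** *(Upper bound) Under Assumption 3 there is a constant $C$, depending only on an upper bound for $\mu_4$, such that for all $m\ge3$ and $r\ge1$,*
$$
\overline K_m(r)\le\mu_4\,(r+1)^{C/m}.
$$
*In addition, $\overline K_3(r)\le Cr^2$.*

The three theorems together answer the question of the introduction.

**Corollary 1.** *Suppose Assumption 3 holds and fix $K\in(\mu_4,\infty)$. Among the models of order $r$ with kurtosis $K$, the $2m$-th moment is finite*

*(i) for all of them, if $K<\underline K_m$;*

*(ii) for some but not all, if $\underline K_m<K<\overline K_m(r)$;*

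*(iii) for none, if $K>\overline K_m(r)$.*

*The smallest order $r^*$ at which kurtosis $K$ is compatible with a finite $2m$-th moment satisfies*
$$
(K/\mu_4)^{m/C}-1\le r^*\le(K/\mu_4)^{m/c}.
$$

## 5 Numerical Illustration

Let the innovations be normal. Maximizing $\psi_m$ numerically gives the following rounded values.

| Moment | Maximizing $a$ | $\Psi_m$ | $\underline K_m$ |
|---|---|---|---|
| sixth ($m=3$) | 0.55 | 5.23 | 4.86 |
| eighth ($m=4$) | 0.47 | 9.72 | 3.78 |

For a GARCH(1,2) model,
$$
\chi=\frac{(1-\alpha_2)(\alpha_1^2+\alpha_2^2)+2\alpha_1\alpha_2\phi_1}{(1+\alpha_2)\big((1-\alpha_2)^2-\phi_1^2\big)} .
$$
The simulation design of Heinemann (2019) has $(\alpha_1,\alpha_2)=(0.05,0.10)$, and he locates the sixth-moment boundary at $\beta_1\approx0.80$. At $\beta_1=0.796$ we find $\chi\approx0.190$, while $1/\Psi_3\approx0.191$. Theorem 1 therefore guarantees the sixth moment almost up to that boundary.

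Two lags suffice to pass the first-order limit of $6$. In Proposition 1 take $r=2$, $m=3$, $\gamma=1$ and $\tau_1=1/2$. By symmetry, the Perron eigenvector of $3\kappa I-\mathcal H$ depends only on whether all three coordinates agree. On such functions the operator acts as
$$
\begin{pmatrix}3/2&3/2\\1/2&1/2\end{pmatrix},
$$
whose largest eigenvalue is $2$. Thus $\mathcal H$ is positive definite for $\kappa>2/3$. As $\kappa\downarrow2/3$, the limit of $v\chi$ tends to $\frac14(\frac32+\frac35)=\frac{21}{40}$. Hence $\overline K_3(2)\ge120/19>6$.

## 6 Concluding Remarks

For a given innovation law, a small kurtosis establishes a higher moment without any knowledge of the lag structure, and the best threshold comes from a one-dimensional maximization. A large finite kurtosis rules a moment out only in combination with a bound on the order. Under Assumption 3, the logarithm of $\overline K_m(r)/\mu_4$ is of exact order $m^{-1}\log(r+1)$.

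The constants in Theorems 2 and 3 do not match, and we have not tried to optimize them. Whether $\log\overline K_m(r)/\log r$ converges as $r\to\infty$, and to what limit, is left open.

## A Auxiliary Results and Proofs

Let $\mathcal F_t=\sigma(\eta_s:s\le t)$. Sequences are extended by zero to $\mathbb Z$. Their norms are written $|\cdot|_1$ and $|\cdot|_2$, convolution is $*$, and products and inequalities are termwise.

We use the approximations $Z_t^{(n)}=\mathbb E[Z_t\mid\eta_s,\ s\ge-n]$. They converge to $Z_t$ almost surely, and in $L^m$ if $Z_t\in L^m$. By (2.2),
$$
Z_t^{(n)}=1+\sum_{s=-n}^{t-1}g_{t-s}\xi_sZ_s^{(n)}. \tag{A.1}
$$
Thus $Z_t^{(n)}$ is a polynomial in $\xi_{-n},\dots,\xi_{t-1}$ with nonnegative coefficients, affine in each variable. These polynomials also satisfy
$$
Z_t^{(n)}=1-\phi(1)+\sum_{i=1}^r\big(\phi_i+\alpha_i\xi_{t-i}\mathbb 1\{t-i\ge-n\}\big)Z_{t-i}^{(n)},
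$$
so they are positive whenever all their arguments are at least $-1$.

*Proof of Theorem 1.* Fix $n$ and $t>-n$. For $-n\le k\le t$, put
$$
S_k=1+\sum_{s=-n}^{k-1}g_{t-s}\xi_sZ_s^{(n)}.
$$
For $k<t$, evaluating the polynomial $Z_t^{(n)}$ at $\xi_k=-1$ and $\xi_{k+1}=\dots=\xi_{t-1}=0$ shows that $S_k>g_{t-k}Z_k^{(n)}\ge0$. Hence $S_{k+1}=S_k(1+a_k\xi_k)$, where $a_k=g_{t-k}Z_k^{(n)}/S_k\in[0,1]$ is $\mathcal F_{k-1}$-measurable. The definition of $\Psi_m$ gives
$$
\mathbb E[S_{k+1}^m\mid\mathcal F_{k-1}]\le\Big(S_k^2+\Psi_mg_{t-k}^2\big(Z_k^{(n)}\big)^2\Big)^{m/2}.
$$
Take expectations, apply Minkowski's inequality in $L^{m/2}$, and sum over $k$. This yields
$$
\|Z_t^{(n)}\|_m^2\le1+\Psi_m\sum_{k=-n}^{t-1}g_{t-k}^2\|Z_k^{(n)}\|_m^2 .
$$
By induction on $t$, the left side is at most $1/(1-\Psi_m\chi)$. Fatou's lemma and the independence of $\eta_t$ and $Z_t$ prove (i).

If $K>\underline K_m$, then $\chi=(1-\mu_4/K)/v$ exceeds $1/\Psi_m$. Choose $a$ with $\psi_m(a)\chi>1$. Part (ii) now follows from Example 1. ∎

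*Proof of Proposition 1.* Put $Y_n=(\sigma^2_{nr+1},\dots,\sigma^2_{nr+r})'$ and $\Xi_n=\operatorname{diag}(\xi_{(n-1)r+1},\dots,\xi_{nr})$. Let $T_-$ and $T_+$ be the strictly lower and upper triangular parts of the circulant matrix with off-diagonal entries $\tau_{(i-j)\bmod r}$. Then (2.1) becomes $Y_n=w+M_nY_{n-1}$, where
$$
w=\omega(I-\delta T_-)^{-1}\mathbf 1,\qquad M_n=(I-\delta T_-)^{-1}\big(\phi_rI+\alpha_r\Xi_n+\delta T_+\big).
$$
The matrices $M_n$ are i.i.d. with nonnegative entries. They satisfy $M_n=I-\delta H+\alpha_r\Xi_n+O(\delta^{3/2})$ in $L^m$. Since $\mathbb E[\Xi_n]=0$ and $\mathbb E[\Xi_n\otimes\Xi_n]=vV_{12}$, we obtain
$$
\mathbb E[M_n^{\otimes m}]=I-\delta\mathcal H+O(\delta^{3/2}).
$$
If $\mathcal H$ is positive definite, this matrix has operator norm below one for small $\delta$. Consequently
$$
\mathbb E\big[(\mathbf 1'M_n\cdots M_{n-k+1}w)^m\big]=(\mathbf 1^{\otimes m})'\,\mathbb E[M_n^{\otimes m}]^k\,w^{\otimes m}
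$$
decays geometrically in $k$. The series $\sum_{k\ge0}M_n\cdots M_{n-k+1}w$ defining the stationary solution therefore converges in $L^m$.

For the limit, note that $v\chi=\gamma\delta\sum_ju_j^2$ and
$$
(u_{nr},\dots,u_{nr+r-1})'=\mathbb E[M_1]^n(I-\delta T_-)^{-1}e_1 ,
$$
where $e_1$ is the first unit vector. The matrix $\mathbb E[M_1]=I-\delta H+O(\delta^2)$ has norm at most $1-\delta\kappa/2$ for small $\delta$. By dominated convergence,
$$
v\chi\to\gamma\int_0^\infty|e^{-tH}e_1|_2^2\,dt=\frac\gamma{2r}\sum_l\frac1{\lambda(l)}. \qquad ∎
$$

**Lemma 1.** *Let $m\ge3$, $r=2^J$ with $J\ge0$, $\theta=1/(5000m)$ and $\gamma=4\theta$. There are $\kappa$ and rates $\tau_j$ for which $\mathcal H$ is positive definite and*
$$
\frac\gamma{2r}\sum_l\frac1{\lambda(l)}=1-(1-2\theta)(1-\theta)^J. \tag{A.2}
$$

*Proof.* **Construction.** Put $\rho=1-\theta$, $\lambda_k=(2\rho)^{-k}$ for $0\le k\le J$, and $\kappa=\lambda_J$. Let $G_k$ be the subgroup of $\mathbb Z_r$ with $2^k$ elements, and set
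$$
\tau_j=\sum_{k=1}^J(\lambda_{k-1}-\lambda_k)\,2^{-k}\,\mathbb 1\{j\in G_k\}.
$$
The uniform law on $G_k$ has Fourier transform $\mathbb 1\{2^k\text{ divides }l\}$. Hence $\lambda(l)=\lambda_k$, where $k\le J$ is the largest index such that $2^k$ divides $l$. The proportion of frequencies with index $k$ is $n_k=2^{-k-1}$ for $k<J$, and $n_J=2^{-J}$. Thus
$$
n_k/\lambda_k=\rho^k/2\quad(k<J),\qquad n_J/\lambda_J=\rho^J, \tag{A.3}
$$
and summation gives (A.2).

**Reduction to a scalar bound.** Let $\hat x$ be the unitary Fourier transform of a function $x$ on $\mathbb Z_r^m$, and write $\Lambda=\sum_i\lambda(l_i)$. Then
$$
\Big\langle x,\sum_iH_ix\Big\rangle=\sum_{l_1,\dots,l_m}\Lambda\,|\hat x|^2,\qquad
\langle x,V_{12}x\rangle=\sum_{P,l_3,\dots,l_m}\frac1r\Big|\sum_{l_1+l_2=P}\hat x\Big|^2 .
$$
With $\varphi(t)=\max(t^{1/4},t)$, define
$$
s_i=\varphi\big(m\lambda(l_i)/\Lambda\big),\qquad w_{ij}=\Lambda\,\frac{s_is_j}{\sum_{i'<j'}s_{i'}s_{j'}} .
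$$
These weights satisfy $\sum_{i<j}w_{ij}=\Lambda$. By the Cauchy–Schwarz inequality and symmetry among the pairs, $\mathcal H$ is positive definite provided that
$$
\Sigma:=\frac1r\sum_{l_1+l_2=P}\frac1{w_{12}}<\frac1\gamma\qquad\text{for all }P,l_3,\dots,l_m. \tag{A.4}
$$

**The weights.** Fix $P,l_3,\dots,l_m$. Put $\Lambda'=\sum_{i\ge3}\lambda(l_i)$, $\bar\lambda=\Lambda'/m$ and $\lambda_*=\min(\lambda(l_1),\lambda(l_2))$. Hölder's inequality gives
$$
R:=\sum_{i\ge3}s_i\le m(\Lambda'/\Lambda)^{1/4}+m\Lambda'/\Lambda\le2m(\Lambda'/\Lambda)^{1/4}.
$$
Since $\sum_{i<j}s_is_j\le(s_1+R)(s_2+R)$, we have $1/w_{12}\le(1+b)^2/\Lambda$ with $b=R/\min(s_1,s_2)$. The two lower bounds on $\varphi$ give
$$
b\le2m(\bar\lambda/\lambda_*)^{1/4}\qquad\text{and}\qquad b\le2\Lambda/\lambda_* .
$$
If $\lambda_*\ge\bar\lambda$, we use $(2+b)/\Lambda\le3/\lambda_*$. If $\lambda_*<\bar\lambda$, we use $2+b\le3m(\bar\lambda/\lambda_*)^{1/4}$ and $\Lambda\ge m\bar\lambda$. In either case, multiplying by the first bound on $b$ shows that
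$$
\frac1{w_{12}}\le\frac1\Lambda+\frac{6m}{\lambda_*}\min\Big(\frac{\bar\lambda}{\lambda_*},\frac{\lambda_*}{\bar\lambda}\Big)^{1/4}.
$$
By convexity, $1/\Lambda\le\frac12\sum_{i=1}^2(2\lambda(l_i)+\Lambda')^{-1}$. The second term is at most the sum of its values at $\lambda(l_1)$ and $\lambda(l_2)$. Each of $l_1,l_2$ runs once through $\mathbb Z_r$ in (A.4), so
$$
\Sigma\le\sum_{k=0}^J\frac{n_k}{2\lambda_k+\Lambda'}+12m\sum_{k=0}^J\rho^k\min\Big(\frac{\bar\lambda}{\lambda_k},\frac{\lambda_k}{\bar\lambda}\Big)^{1/4}. \tag{A.5}
$$

**Summation.** Since $m\ge3$, we have $\Lambda'\ge\lambda_J$. Let $k_0$ be the smallest index with $\lambda_{k_0}\le\Lambda'$. In the first sum of (A.5), the denominator is at least $2\lambda_k$ for $k<k_0$, and at least $3\lambda_k$ otherwise. By (A.3), this sum is at most
$$
\frac{1-\rho^{k_0}}{4\theta}+\frac{\rho^{k_0}}{6\theta}=\frac1\gamma-\frac{\rho^{k_0}}{12\theta}.
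$$
For the second sum, put $z=(2\rho)^{-1/4}$ and note that $z<z/\rho<9/10$. The terms with $k\ge k_0$ are dominated by two geometric series and contribute at most $20\rho^{k_0}$. For $k<k_0$, the inequality $\bar\lambda<\lambda_{k_0-1}$ gives $(\bar\lambda/\lambda_k)^{1/4}\le z^{k_0-1-k}$. These terms contribute at most $10\rho^{k_0-1}\le11\rho^{k_0}$. Therefore
$$
\Sigma\le\frac1\gamma-\rho^{k_0}\Big(\frac1{12\theta}-372m\Big)<\frac1\gamma. \qquad ∎
$$

*Proof of Theorem 2.* Take $J=\lfloor\log_2r\rfloor$. Proposition 1, Lemma 1 and (2.3) give
$$
\frac{\overline K_m(r)}{\mu_4}\ge\frac1{(1-2\theta)(1-\theta)^J}\ge e^{\theta(J+1)}\ge(r+1)^\theta. \qquad ∎
$$

In the remaining proofs Assumption 3 holds, so $v\ge2$. Until the end of the proof of Theorem 3, the letters $c,C,C_1,\dots$ denote positive constants depending only on an upper bound for $\mu_4$. Unnumbered constants may change between occurrences. We write $\Delta=1-v\chi=\mu_4/K$.

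**Lemma 2.** *If $\mathbb E[\epsilon_t^6]<\infty$, then $\Delta\ge c/r^2$.*

*Proof.* We have $\Delta>0$ and may assume $v\chi\ge1/2$. Define the impulse response by $\Gamma_t=0$ for $t<0$, $\Gamma_0=1$, and
$$
\Gamma_t=\sum_{i=1}^r(\alpha_i\eta_{t-i}^2+\beta_i)\Gamma_{t-i},\qquad t\ge1 .
$$
Equivalently, $\Gamma_t=u_t+\sum_{s=0}^{t-1}g_{t-s}\xi_s\Gamma_s$. Iterating (2.1) shows that $\sigma_0^2/\omega$ dominates a sum of nonnegative variables distributed as $\Gamma_0,\Gamma_1,\dots$. Hence $G:=\sum_{t\ge0}\mathbb E[\Gamma_t^3]<\infty$.

For $t,j\ge0$, let $f_t(j)=\mathbb E[\Gamma_{t+j}\mid\mathcal F_{t-1}]$ and $Q_t=|f_t|_2^2$. By the recursion, the numbers
$$
d_i=f_t(i)-\sum_{l=1}^{i}\phi_lf_t(i-l)
$$
satisfy $d_0=\Gamma_t$ and $0\le d_i\le f_t(i)$, and they vanish for $i\ge r$. Since $f_t=d*u$, it follows that
$$
f_t\ge\Gamma_tu,\qquad Q_t^{1/2}\le|u|_2\sum_{i=0}^{r-1}f_t(i).
$$
The inequalities of Minkowski, Jensen and Hölder now give
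$$
\sum_{t\ge0}\mathbb E[Q_t^{3/2}]\le(r|u|_2)^3G,\qquad G':=\sum_{t\ge0}\mathbb E[\Gamma_t^2Q_t^{1/2}]\le r|u|_2G. \tag{A.6}
$$

From $f_{t+1}(j-1)=f_t(j)+g_j\xi_t\Gamma_t$ we obtain
$$
Q_{t+1}=Q_t-\Delta\Gamma_t^2+A\xi_t+B(\xi_t^2-v),
$$
where $A=2\Gamma_t\langle f_t,g\rangle\ge2\langle u,g\rangle\Gamma_t^2$ and $B=\chi\Gamma_t^2$. Substitute $\xi_t=\zeta N^2-1$. The last two terms then form a polynomial in $N^2$ with leading coefficients $B\zeta^2$ and $(A-2B)\zeta$. All norms on quadratic polynomials are equivalent, and $\mathbb E[\zeta^2]\ge\mathbb E[\zeta]=1$. Conditioning first on $\zeta$, we get
$$
\mathbb E\big[\,|A\xi_t+B(\xi_t^2-v)|\ \big|\ \mathcal F_{t-1}\big]\ge c\,(B+|A-2B|)\ge cA/2 .
$$

For $Y\ge0$ with mean one, the bound $y^{3/2}\ge y+\frac12y\log y$ and Pinsker's inequality imply $\mathbb E[Y^{3/2}]\ge1+\frac14(\mathbb E|Y-1|)^2$. Apply this conditionally to $Q_{t+1}/(Q_t-\Delta\Gamma_t^2)$, and use the convexity of $y^{3/2}$. This gives
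$$
\mathbb E[Q_{t+1}^{3/2}\mid\mathcal F_{t-1}]\ge Q_t^{3/2}-\tfrac32\Delta\Gamma_t^2Q_t^{1/2}+c\langle u,g\rangle^2\Gamma_t^4Q_t^{-1/2},
$$
where the right side is read as zero if $Q_t=0$. Take expectations and sum over $t$, as permitted by (A.6). By the Cauchy–Schwarz inequality,
$$
\tfrac32\Delta G'\ge c\langle u,g\rangle^2\sum_{t\ge0}\mathbb E[\Gamma_t^4Q_t^{-1/2}]\ge c\langle u,g\rangle^2\frac{G^2}{G'} .
$$
Thus $\Delta\ge c\langle u,g\rangle^2/(r|u|_2)^2$.

It remains to show $|u|_2\le C\langle u,g\rangle$. Write $\hat h(x)=\sum_jh_je^{ijx}$, and let $\int$ denote the average over the circle. Since $\alpha(1)-\operatorname{Re}\hat\alpha\le\operatorname{Re}(1-\hat\phi)$,
$$
\alpha(1)|u|_2^2-\langle u,g\rangle\le\int|\hat u|^2\operatorname{Re}(1-\hat\phi)=\int\operatorname{Re}\hat u=1 .
$$
Together with $\sqrt\chi\le\alpha(1)|u|_2$, this gives $\sqrt\chi\,|u|_2\le1+\langle u,g\rangle$. Finally, $u\ge g$ implies $\langle u,g\rangle\ge\chi\ge1/(2v)$, and the required bound follows. ∎

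**Lemma 3.** *Let $m\ge4$ be even and $\mathbb E[\epsilon_t^{2m}]<\infty$. Then $\sup_jg_j\le3/m$. Further, let $f\ne0$ and $d$ be nonnegative sequences with $f^2+d^2\le g^2$, and define the probability sequence*
$$
k=(1-v|d|_2^2)\sum_{n\ge0}(vd^2)^{*n}.
$$
*Then*
$$
|f*f*k|_2^2\le\Big(\frac{e\,(1-v|d|_2^2)}{mv}\Big)^{1/2}|f|_1^2\,|f|_2 . \tag{A.7}
$$

*Proof.* **Positivity.** The density $\mathbb E[(2\pi\zeta x)^{-1/2}e^{-x/(2\zeta)}]$ of $\eta_t^2$ is completely monotone. By the Goldie–Steutel theorem, every law with a completely monotone density on $(0,\infty)$ is infinitely divisible (see Steutel and van Harn, 2004). The cumulants of $\xi_t$ of orders $2,\dots,m$ are therefore moments of a Lévy measure on $(0,\infty)$, and hence nonnegative. The first cumulant is zero.

Let $\mathcal C$ be the closure in $L^m$ of the polynomials in $\{\xi_t\}$ that have nonnegative coefficients and are affine in each variable. By (A.1), this cone contains $1$, $Z_t$ and $X_t=\xi_tZ_t$. If $0\le l\le m$ and $R$ is a product of $m-l$ elements of $\mathcal C$, then
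$$
\mathbb E[X_{t_1}\cdots X_{t_l}R]\ge\mathbb E[\xi_{t_1}\cdots\xi_{t_l}]\,\mathbb E[Z_{t_1}\cdots Z_{t_l}R]\ge0 . \tag{A.8}
$$
To see this for polynomial approximations, expand each monomial by the moment–cumulant formula. All terms are nonnegative. Retaining only the partitions in which no block mixes the $l$ displayed factors $\xi_{t_i}$ with the other factors gives (A.8). The general case follows by convergence in $L^m$.

By (A.8) with $l=0$, deleting terms from (2.2) cannot increase the $m$-th moment. Thus $\|Z_t\|_m\ge g_j\|\xi_t\|_m\|Z_t\|_m$. The elementary bound $(2n-1)!!\ge(2n/e)^n$ gives $\|\xi_t\|_m\ge2m/e-1\ge m/3$, which proves the first claim.

**A norm inequality.** For $h\in\ell^1(\mathbb Z)$, let $\mathcal N(h)=\|\sum_jh_jX_{-j}\|_m$. This is a shift-invariant seminorm. By (A.8) it is monotone on nonnegative sequences, and in particular positive on the nonzero ones. The expectation $\mathbb E[\xi_{t_1}\cdots\xi_{t_m}]$ is at least $v^{m/2}$ times the number of pairings that match equal indices. Using (A.8) with $l=m$, we find for $h\ge0$ that
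$$
\mathcal N(h)^2\ge\big((m-1)!!\big)^{2/m}v\,\Big\|\sum_jh_j^2Z_{-j}^2\Big\|_{m/2}\ge\frac{mv}e\Big\|\sum_jh_j^2Z_{-j}^2\Big\|_{m/2}. \tag{A.9}
$$

For $Y,Y'\in L^{m/2}$, write $Y'\succeq Y$ if $\mathbb E[(Y'-Y)R]\ge0$ for every product $R$ of $m-2$ elements of $\mathcal C$. Suppose in addition that $Y$ and $Y'$ are convergent sums of squares of elements of $\mathcal C$. Then factoring $Y'^{\,m/2}-Y^{m/2}$ shows that $\|Y'\|_{m/2}\ge\|Y\|_{m/2}$.

Put $L_t=\sum_jf_jX_{t-j}$. Square (2.2), and use (A.8) with $l=0$ and then with $l=2$:
$$
Z_t^2\succeq L_t^2+\sum_jd_j^2X_{t-j}^2\succeq L_t^2+v\sum_jd_j^2Z_{t-j}^2 .
$$
Since $v|d|_2^2\le v\chi<1$, iteration gives
$$
Z_t^2\succeq(1-v|d|_2^2)^{-1}\sum_ik_iL_{t-i}^2 .
$$
For any $w\ge0$ with $|w|_2=1$, the Cauchy–Schwarz inequality gives the pointwise bound
$$
\sum_{i,j}h_j^2k_iL_{-j-i}^2\ge\Big(\sum_{i,j}h_jw_jk_iL_{-j-i}\Big)^2 .
$$
Set $F=f*k$, $\check F_j=F_{-j}$ and $\Theta^2=mv/(e(1-v|d|_2^2))$. Inserting the last two displays into (A.9), we get
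$$
\mathcal N(h)\ge\Theta\,\mathcal N\big((hw)*F\big)\ge\frac{\Theta}{|f|_1}\,\mathcal N\big((hw)*F*\check F\big). \tag{A.10}
$$
The second step uses the triangle inequality, shift invariance and $|\check F|_1=|f|_1$.

**Choice of $h$.** Let $w$ have finite support $I$. The map $h\mapsto(hw)*F*\check F$, restricted to $I$, is a nonnegative matrix. It has a nonnegative eigenvector $h\ne0$ whose eigenvalue is the spectral radius $\varrho$. Monotonicity of $\mathcal N$ and (A.10) imply $\varrho\le|f|_1/\Theta$.

This matrix is similar to the symmetric matrix with entries $\sqrt{w_i}\,(F*\check F)_{i-j}\sqrt{w_j}$. The Rayleigh quotient at $\sqrt w$ gives $\varrho\ge|F*w|_2^2/|w|_1$. Letting $w$ run through the normalized truncations of $f$ proves (A.7). ∎

*Proof of Theorem 3.* Lemma 2 gives $\overline K_3(r)\le Cr^2$. Since $\overline K_m(r)$ is nonincreasing in $m$, this also proves the main bound for $m$ below any fixed constant. By the same monotonicity, it remains to treat large even $m$. Consider a model of order $r$ with $\mathbb E[\epsilon_t^{2m}]<\infty$.

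**Decomposition into scales.** Let $b(z)=\alpha(z)/(1-\beta(z))$, so that $0<b(1)<1$. Let $\nu$ be the probability sequence with generating function $b(z)/b(1)$. For $y\ge y_0:=1/b(1)-1$, define
$$
g^{(y)}=\sum_{n\ge1}(1+y)^{-n}\nu^{*n},\qquad \chi(y)=|g^{(y)}|_2^2,\qquad \Delta(y)=1-v\chi(y).
$$
Then $g^{(y_0)}=g$, the sequences $g^{(y)}$ decrease in $y$, and $|g^{(y)}|_1=1/y$. With $\Phi=1-\hat\nu$, the Fourier transform of $g^{(y)}$ is $\hat\nu/(y+\Phi)$. Since $\operatorname{Re}\Phi\ge0$, we have $|y+\Phi|\le y+|\Phi|\le\sqrt2\,|y+\Phi|$. Put
$$
U(y)=\sqrt y\int\frac{|\hat\nu|^2}{(y+|\Phi|)^{5/2}} .
$$
We shall apply Lemma 3 to $f=g^{(y)}-g^{(2y)}$ and $d=g^{(2y)}$. These satisfy $f^2+d^2\le g^2$, and
$$
|f|_1=\frac1{2y},\qquad \hat f=\frac{y\hat\nu}{(y+\Phi)(2y+\Phi)},\qquad \hat d=\frac{1+2y}{2y+\Phi}-1 .
$$
Note also that $\Delta(2y)-\Delta(y)\le2v\langle f,g^{(y)}\rangle$. Parseval's identity and a comparison of integrands yield
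$$
|f|_2^2\le4U(y),\qquad \Delta(2y)-\Delta(y)\le C_1U(y),\qquad U(y)\le4U(2y). \tag{A.11}
$$
The first claim of Lemma 3 gives
$$
U(y)\le\chi(y)\le\frac3{my}. \tag{A.12}
$$

**A recursion for $U$.** Suppose $y_0\le y\le1/100$, and let $D=\{x:|\Phi(x)|\le50y\}$, with normalized measure $|D|$. Outside $D$, the integrand of $U(y)$, including the factor $\sqrt y$, is at most $2^{-1/2}(52/51)^{5/2}<3/4$ times that of $U(2y)$. Hence
$$
U(y)\le\tfrac34U(2y)+|D|/y^2 . \tag{A.13}
$$
On $D$ we have $|\hat\nu|\ge1/2$, and so $|\hat f|\ge c/y$. By (A.7) and (A.11),
$$
\frac{|D|}{y^2}\,\inf_D|\hat k|^2\le C\sqrt{U(y)\Delta(2y)/m}. \tag{A.14}
$$

To bound $\hat k$ from below, write
$$
\frac1{\hat k(x)}=1+\frac v{\Delta(2y)}\sum_jd_j^2(1-e^{ijx}).
$$
We have the identity $\Phi(x)+\Phi(x')-\Phi(x+x')=\sum_j\nu_j(1-e^{ijx})(1-e^{ijx'})$, and $\sum_j\nu_j|1-e^{ijx}|^2=2\operatorname{Re}\Phi(x)$. Therefore
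$$
|\Phi(x+x')-\Phi(x')|\le|\Phi(x)|+2\sqrt{|\Phi(x)|\,|\Phi(x')|}.
$$
Fix $x\in D$ and put $R(x')=y+\min(|\Phi(x')|,|\Phi(x+x')|)$. Applying the last inequality to $(x,x')$ and to $(-x,x+x')$ bounds its left side by $C\sqrt{yR(x')}$. It follows that
$$
\begin{aligned}
\Big|\sum_jd_j^2(1-e^{ijx})\Big|&\le\int|\hat d(x')|\,|\hat d(x')-\hat d(x+x')|\\
&\le C\sqrt y\int R^{-5/2}\le C\sqrt y\int(y+|\Phi|)^{-5/2}\le C\big(U(y)+\sqrt y\big).
\end{aligned}
$$
In the last step we split the integral according to whether $|\Phi|\le1/2$. Combining this with (A.13) and (A.14) gives
$$
U(y)\le\frac34U(2y)+C_2\Big(1+\frac{U(y)+\sqrt y}{\Delta(2y)}\Big)^2\sqrt{\frac{U(y)\Delta(2y)}m}. \tag{A.15}
$$

**Induction over scales.** Set $C_3=\max\{600,\,5(96C_2)^2\}$, and assume $m\ge\max\{600v,\,5C_3,\,10C_1C_3\}$. We claim that for all $y\ge y_0$,
$$
U(y)\le\frac{C_3}m\Delta(2y)\qquad\text{and}\qquad\Delta(y)\ge\frac12\min(1,\sqrt y). \tag{A.16}
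$$
For $y>1/100$, both statements follow from (A.12). Let $y_0\le y\le1/100$, and suppose that (A.16) holds at $2y$. Then (A.11) gives $\Delta(2y)\ge\frac9{10}\Delta(4y)$. Consequently
$$
\frac{U(2y)}{\Delta(2y)}\le\frac{10C_3}{9m},\qquad \frac{U(y)}{\Delta(2y)}\le\frac{5C_3}m\le1,\qquad\frac{\sqrt y}{\Delta(2y)}\le2 .
$$
Inserting these bounds into (A.15), we obtain
$$
\frac{U(y)}{\Delta(2y)}\le\frac1m\Big(\frac56C_3+16C_2\sqrt{5C_3}\Big)\le\frac{C_3}m .
$$
Another use of (A.11) gives $\Delta(y)\ge\frac9{10}\Delta(2y)\ge\frac12\sqrt y$. Every $y\ge y_0$ exceeds $1/100$ after finitely many doublings, so (A.16) is proved. In particular,
$$
\Delta(y)\ge(1-C_1C_3/m)\,\Delta(2y)\qquad\text{for all }y\ge y_0. \tag{A.17}
$$

**Counting the scales.** Put $a=\alpha(1)$. By induction $u_j\le1$, so $g_j\le a$ and $\chi(y)\le a/y$. The probability sequence $y_0g$ has mean
$$
\frac{\alpha'(1)}{\alpha(1)}+\frac{\phi'(1)}{1-\phi(1)}\le\frac r{1-\phi(1)}=\frac r{ay_0}.
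$$
By Markov's inequality, at least half of its mass lies on $1\le j\le2r/(ay_0)$. The Cauchy–Schwarz inequality then gives $\chi\ge a/(8ry_0)$.

For $n=\lceil\log_2(16r)\rceil$ we therefore have $\chi(2^ny_0)\le\chi/2$. Hence $\Delta(2^ny_0)\ge(1+\Delta)/2\ge\sqrt\Delta$. Applying (A.17) $n$ times yields $\Delta\ge(1-C_1C_3/m)^n\sqrt\Delta$, and so
$$
\frac K{\mu_4}=\frac1\Delta\le(1-C_1C_3/m)^{-2n}\le(r+1)^{C/m}. \qquad ∎
$$

*Proof of Corollary 1.* Multiply all $\alpha_i$ by a factor $s\in(0,1]$. This decreases $\sigma_t^2$ pathwise, and so preserves finite moments. The quantity $\chi$ is continuous in $s$ and tends to zero as $s\to0$. Hence every value in $(\mu_4,\overline K_m(r))$ is the kurtosis of a model of order $r$ with a finite $2m$-th moment. Parts (i)–(iii) now follow from Theorem 1 and the definition of $\overline K_m(r)$.

Theorem 3 gives the lower bound on $r^*$. For $r=\lfloor(K/\mu_4)^{m/c}\rfloor$, Theorem 2 gives $\overline K_m(r)>K$, which proves the upper bound. ∎

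## References

Bai, X., J. R. Russell, and G. C. Tiao (2003). Kurtosis of GARCH and stochastic volatility models with non-normal innovations. *Journal of Econometrics* 114.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier* 20.

Carmona, R. A. and S. A. Molchanov (1994). Parabolic Anderson problem and intermittency. *Memoirs of the American Mathematical Society* 108.

Cosco, C. and O. Zeitouni (2023). Moments of partition functions of 2D Gaussian polymers in the weak disorder regime – I. *Communications in Mathematical Physics*. arXiv:2112.03767.

De Clerk, L. and S. Savel'ev (2021). Non-stationary GARCH modelling for fitting higher order moments of financial series within moving time windows. arXiv:2102.11627.

Doukhan, P., I. Grublytė, and D. Surgailis (2016). A nonlinear model for long memory conditional heteroscedasticity. *Lithuanian Mathematical Journal* 56. arXiv:1502.00095.

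Francq, C. and J.-M. Zakoïan (2022). Testing the existence of moments for GARCH processes. *Journal of Econometrics* 227.

Francq, C. and J.-M. Zakoïan (2024). Finite moments testing in a general class of nonlinear time series models. MPRA Paper 121193.

Frank, R. L. and R. Seiringer (2026). Large particle number asymptotics for point-interacting bosons in the plane. arXiv:2611.06669.

Ganguly, S. and K. Nam (2025). Sharp moment and upper tail asymptotics for the critical 2d stochastic heat flow. Preprint.

Giraitis, L. and D. Surgailis (2002). ARCH-type bilinear models with double long memory. *Stochastic Processes and their Applications* 100.

Giraitis, L., D. Surgailis, and A. Škarnulis (2018). Stationary integrated ARCH($\infty$) and AR($\infty$) processes with finite variance. *Econometric Theory* 34.

Greven, A. and F. den Hollander (2007). Phase transitions for the long-time behavior of interacting diffusions. *Annals of Probability* 35.

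He, C. and T. Teräsvirta (1999). Fourth moment structure of the GARCH($p,q$) process. *Econometric Theory* 15.

Heinemann, A. (2019). A bootstrap test for the existence of moments for GARCH processes. arXiv:1902.01808.

Li, X.-M. and T.-C. Wang (2026). Near-optimal bounds for the critical 2d SHF and the delta-Bose gas. arXiv:2611.03191.

Ling, S. and M. McAleer (2002). Necessary and sufficient moment conditions for the GARCH($r,s$) and asymmetric power GARCH($r,s$) models. *Econometric Theory* 18.

Lygkonis, D. and N. Zygouras (2023). Moments of the 2D directed polymer in the subcritical regime and a generalisation of the Erdős–Taylor theorem. *Communications in Mathematical Physics* 401.

Nelson, D. B. (1990a). ARCH models as diffusion approximations. *Journal of Econometrics* 45.

Nelson, D. B. (1990b). Stationarity and persistence in the GARCH(1,1) model. *Econometric Theory* 6.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability* 22.

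Steutel, F. W. and K. van Harn (2004). *Infinite Divisibility of Probability Distributions on the Real Line*. New York: Marcel Dekker.
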